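# FORMULAE FOR MEAN INTEGRATED SQUARED ERROR WHEN THE DISTRIBUTION HAS A SINGULAR COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a distribution $f\,dx+\nu$ on the $d$-dimensional torus. The function $f$ lies in a Sobolev ball with $r>d/2$ derivatives in $L_p$, $p\ge2$. The singular measure $\nu$ has arbitrary mass, and its unknown support has covering numbers of order at most $A\varepsilon^{-D}$. We show that the bounded linear statistics of the observations that came from $f$ can be recovered with mean squared error $o(1/n)$, uniformly over this class, if and only if $D\le d/2$. At $D=d/2$ the constant $A$ may grow with $n$, and recovery is possible if and only if $A=o(\sqrt{\log n})$. For $D>d/2$ we determine, up to logarithmic factors, the minimax risks for estimating $f$ and the mass of $\nu$. On the circle, for $f$ with $r$ continuous derivatives, the classical formula for mean integrated squared error at bandwidths of optimal order can be retained, constants included, when $D<(2r+1)/(4r+1)$. When $D$ exceeds this value, no estimator retains even its rate at every distribution in the class. Our estimator for $D>d/2$ uses the parameters of the class.

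*Key words and phrases.* Density estimation, fractal percolation, Lebesgue decomposition, mean integrated squared error, Minkowski dimension, removable singularity.

## 1. Introduction

This paper studies the mean integrated squared error (MISE) of density estimators when part of the sampled distribution has no density. Our starting point is a discovery of Hall and Patil (1995). For a thresholded wavelet estimator of order $r$, with suitably small bandwidth $h$, they obtained

$$\mathrm{MISE}\sim C_1(nh)^{-1}+C_2h^{2r},\tag{1.1}$$

and they showed that finitely many jumps at unknown places alter neither constant. It is natural to ask how singular a distribution can be before such a formula is lost, whatever the estimator.

We consider singularities that carry mass. The data come from

$$P=f\,dx+\nu,\tag{1.2}$$

on the $d$-dimensional torus, where $f$ lies in a Sobolev ball with $r>d/2$ derivatives in $L_p$, $p\ge2$. The measure $\nu$ may contain atoms, filaments or fractals, and may account for most of the sample. We know only that it charges at most $A\varepsilon^{-D}$ dyadic cubes of side $\varepsilon$, where $D<d$. The problem is thus to estimate the Lebesgue decomposition of $P$. Our benchmark is an oracle which knows the component from which each observation came.

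The critical dimension turns out to be $d/2$, whatever the values of $r$ and $p$. If $D\le d/2$, a single data-driven measure reproduces every bounded linear statistic available to the oracle, with mean squared error $o(1/n)$. The oracle's first-order MISE formulae for kernel and linear wavelet estimators then remain available. If $D>d/2$, not even the mass of $\nu$ can be estimated uniformly at rate $n^{-1/2}$.

The case $D<d/2$ is elementary, since one may discard the observations in overcrowded cubes. The critical case requires evidence from about $\log n$ scales to be combined. We do so by weighting each observation according to the chance that a random Cantor set through it avoids an independent part of the sample. This succeeds even when $A$ grows with $n$, provided $A=o(\sqrt{\log n})$, and we prove that this condition is necessary.

Above the critical dimension, put

$$d_*=\frac{dD}{d-D},\qquad s=r+\frac d2-\frac dp.\tag{1.3}$$

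We show that the minimax MISE is, up to logarithmic factors,

$$n^{-2r/(2r+d)}+n^{-2s/(2s+d_*)}.\tag{1.4}$$

For $p=2$ the singular component simply replaces the dimension $d$ by $d_*$. For densities on the circle with two bounded derivatives, the familiar rate $n^{-4/5}$ survives when $D<5/9$ and is lost when $D>5/9$. The loss also occurs from the fixed-distribution viewpoint that Hall and Patil adopt.

Earlier extensions of (1.1) concern discontinuities. Hall, McKay and Turlach (1996) treat functions with many jumps, and Oudshoorn (1998) shows that finitely many jumps leave Pinsker's constant unchanged. Distributions with components of several dimensions are studied, with a view to clustering, by Rinaldo and Wasserman (2010) and Chen (2019). Saha and Ramdas (2025) deal with atoms by separating out repeated observations. Under arbitrary contamination the risk is governed by the contaminating mass [Liu and Gao (2019)], whereas here it is governed by geometry. The closest analogues of our threshold that we know of arise in other models: Carpentier, Delattre, Roquain and Verzelen (2021) estimate a normal mean among one-sided outliers, and Jacod and Reiß (2014) estimate volatility in the presence of jumps.

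Several of our tools are borrowed. Measuring a set by its intersections with random Cantor sets goes back to Hawkes (1981), Lyons (1992) and Peres (1996). Augmented weighting and sample splitting come from semiparametric theory [Robins, Rotnitzky and Zhao (1994), Schick (1986)]. Our lower bounds use the overlap of two random sets, as in Arias-Castro, Candès, Helgason and Zeitouni (2008). They also use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), which we apply to the jump distributions of random measures.

Section 2 states the results and Section 3 proves them.

## 2. Main results

### 2.1. Summary

Section 2.2 defines the model and the weighted estimator. Section 2.3 treats dimensions up to and including $d/2$, and derives the MISE formulae. Section 2.4 treats larger dimensions and states the resulting characterization of removable singular components.

### 2.2. The model and a weighted empirical measure

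Let $\mathbb T=[0,1)^d$, regarded as a torus. A *cube of level* $\ell$ is a half-open dyadic cube of side $2^{-\ell}$. We write $|S|$ for volume, $f(S)=\int_Sf$ and $\mu\varphi=\int\varphi\,d\mu$.

Fix an integer $r>d/2$, an index $2\le p\le\infty$ and $L>0$. Let $\mathcal F$ consist of the nonnegative functions on $\mathbb T$ with $\int f\le1$ and $\|\,|\nabla^rf|\,\|_p\le L$, where $|\nabla^rf|$ is the Euclidean norm of the array of $r$th derivatives. The Fourier coefficients and the supremum of such a function satisfy

$$\sum_j|j|^{d+1}|f_j|^2\le L^2,\qquad \sup f\le B=B(d,L).\tag{2.1}$$

Call a cube *occupied* if it has positive $\nu$-measure, and let $\mathcal N_\ell(\nu)$ count the occupied cubes of level $\ell$. For $0\le D<d$ and $A\ge1$, let $\mathcal P(D,A)$ be the class of probability measures (1.2) with $f\in\mathcal F$, $\nu\ge0$ and

$$\mathcal N_\ell(\nu)\le A2^{\ell D}\qquad\text{for all }\ell\ge0.\tag{2.2}$$

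Condition (2.2) holds for some $A$ exactly when the support of $\nu$ has finite $D$-dimensional upper Minkowski content. The set $K$ of points all of whose cubes are occupied has volume zero and carries $\nu$.

Let $X_1,\dots,X_n$ be independent with law $P$, and let $P_n$ be their empirical measure. The oracle has access to

$$P_n^\circ=n^{-1}\sum_{i:X_i\notin K}\delta_{X_i}.$$

We say that the singular component is *removable* in a sequence of classes if there are signed measures $\hat P_n$, computed from the sample, such that

$$\sup_P\,\sup_\varphi\ nE\|\hat P_n\varphi-P_n^\circ\varphi\|^2\to0.$$

Here $P$ ranges over the $n$th class, and $\varphi$ over measurable maps from $\mathbb T$ into the unit ball of a separable real Hilbert space. Allowing Hilbert space values lets us treat an entire density estimator as one linear statistic.

We now define $\hat P_n$. It depends only on the data and on a number $\eta>0$. Divide the sample into three groups of size $N=\lfloor n/3\rfloor$. Put $\gamma=1/(64d+32)$, and let $\ell(z)$ be the least level with $N2^{-\ell d}\le z$.

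*The pilot.* From the first group, delete the observations in every cube of level $\ell(N^{2\gamma})$ that holds more than $N^{2\gamma}\log N$ of them. Give mass $1/N$ to each remaining observation. Take the Fourier partial sum of this measure over $|j|\le N^{1/(2d+1)}$, and truncate its values to $[0,\log N]$. Call the result $g$.

*The weights.* Cubes of level $\ell_0=\ell(N^\gamma)$ will be called *cells*, and cubes of level $\ell_1=\ell(\eta/\log N)$ *leaves*. Starting from a cell, retain each child of a retained cube independently with probability $\rho=2^{-d/2}$. Let $S$ be the union of the retained leaves. We write $\mathsf P$ and $\mathsf E$ for probability and expectation over such auxiliary random sets. For $x$ in the cell, define

$$W_S=e^{Ng(S)}I(S\text{ contains no observation of the second group}),\qquad w(x)=\mathsf E(W_S\mid x\in S).$$

*The estimator.* Form

$$(1-w)g\,dx+N^{-1}\sum_{i\in\text{third group}}w(X_i)\delta_{X_i},\tag{2.3}$$

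and let $\hat P_n$ be the average of (2.3) over the three cyclic orderings of the groups.

No simulation is needed to compute $w$. Set $Y_R=W_R$ for a leaf $R$, and $Y_R=\prod(1-\rho+\rho Y_{R'})$ for a larger cube, the product being over its children. Then $w(x)$ is the value of $Y$ at the leaf containing $x$, multiplied by $1-\rho+\rho Y_{R'}$ for every cube $R'$ that branches off the path from the cell to that leaf.

### 2.3. Singular components of dimension at most $d/2$

**Theorem 2.1.** *There are positive constants $C,\eta_0,n_0$, depending only on $d$ and $L$, with the following property. If $n\ge n_0$, $1\le A\le\log n$, $1/\log n\le\eta\le\eta_0$ and $P\in\mathcal P(d/2,A)$, then for every bounded measurable $\varphi$ with values in a separable Hilbert space,*

$$E\|\hat P_n\varphi-P_n^\circ\varphi\|^2\le\frac Cn\Big(\eta+\frac{A^2}{\eta\log n}\Big)\sup_x\|\varphi(x)\|^2.\tag{2.4}$$

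The single choice $\eta=(\log n)^{-1/2}$ serves for every fixed $A$ and every $D\le d/2$. If $A=o(\sqrt{\log n})$ we may take $\eta=A/\sqrt{\log n}$. The next theorem shows that no estimator tolerates faster growth of $A$, even for $\varphi\equiv1$. Let $\theta_n^\circ=1-P_n^\circ(\mathbb T)$ be the proportion of the sample that came from $\nu$.

**Theorem 2.2.** *There are positive constants $c,n_0$, depending only on $d$, such that for $A\ge2^d$ and $n\ge n_0$,*

$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(d/2,A)}nE(\hat\theta-\theta_n^\circ)^2\ge c\min\Big(1,\frac{A^2}{\log n}\Big).$$

**Remark 2.1** (The MISE formula). For a kernel $\Phi_h$, write $\Phi_h\mu(x)=\int\Phi_h(x,y)\,\mu(dy)$. Suppose that

$$|\Phi_h(x,y)|\le C_0h^{-d}I(|x-y|\le C_0h).\tag{2.5}$$

Take $\varphi(y)=\Phi_h(\cdot,y)\in L_2$ in (2.4). For fixed $A$ and $D\le d/2$ we obtain, uniformly in $h$,

$$E\|\Phi_h\hat P_n-\Phi_hP_n^\circ\|_2^2=o\{(nh^d)^{-1}\}.\tag{2.6}$$

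Now let $d=1$, let $f^{(r)}$ be continuous, and assume $\int f>0$. Let $\Phi_h$ be the periodized projection kernel of a bounded, compactly supported orthonormal wavelet of order $r$, at an integer resolution $1/h\to\infty$. Let $\kappa$ be the $r$th moment of the mother wavelet divided by $r!$. The bias and variance calculations of Hall and Patil (1995) give the MISE of $\Phi_hP_n^\circ$. By (2.6) and the triangle inequality,

$$E\|\Phi_h\hat P_n-f\|_2^2\sim(nh)^{-1}\int f+h^{2r}\kappa^2(1-2^{-2r})^{-1}\int(f^{(r)})^2.\tag{2.7}$$

This is their formula (2.8), with $\int f$ in place of 1. Their thresholded terms are not needed here, because our $f$ has no jumps.

**Remark 2.2** (Pinsker's constant). Let $d=1$ and $p=2$. Efroimovich and Pinsker (1982) showed that the minimax MISE over the densities in $\mathcal F$ is asymptotic to

$$\inf_{(\lambda_j)}\Big\{\sup_{f\in\mathcal F}\sum_j(1-\lambda_j)^2|f_j|^2+n^{-1}\sum_j\lambda_j^2\Big\}.$$

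The expression in braces also bounds the risk of the Fourier estimator with weights $\lambda_j$ applied to $P_n^\circ$. By (2.4), using $\hat P_n$ instead changes that estimator by $o(n^{-1}\sum\lambda_j^2)$ in mean square. So for $D\le1/2$, the minimax MISE over $\mathcal P(D,A)$ has the same leading constant as when $\nu=0$.

**Remark 2.3** (Why half the dimension). Suppose that we merely discard cubes of volume about $1/n$ holding more than $\log n$ observations. With high probability the result is within $O(An^{D/d-1}\log n)$ of $P_n^\circ$ in total variation. This bound suffices for $D<d/2$, but not for $D=d/2$.

The following heuristic explains our construction. A random set of dimension $e$ tends to miss $K$ when $e+D\le d$. Averaging over such sets gives a stable weight only if two of them overlap sufficiently, which requires $2e\ge d$. Both conditions can be met precisely when $D\le d/2$. At equality the overlap is a critical branching process, which is the source of the logarithm in (2.4).

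**Remark 2.4** (The notion of dimension). Hausdorff dimension cannot replace (2.2). Take the uniform distribution on $n^3$ independent uniform points. A sample of size $n$ from it is asymptotically indistinguishable from a uniform sample, although this distribution has finite support.

### 2.4. Singular components of larger dimension

Here $d/2<D<d$ and $A\ge1$ are fixed, and $s,d_*$ are given by (1.3). Note that $d_*>d$. Put

$$\alpha=\frac{2s}{2s+d_*},\qquad \alpha'=\frac{2s+d}{2s+d_*}<1.$$

Constants may depend on $d,r,p,L,D,A$ and $C_0$.

**Theorem 2.3.** *There are measures $\tilde P_n$, computed from the sample and from $r,p,L,D,A$, such that for large $n$ and all $P\in\mathcal P(D,A)$,*

$$E\{1-\tilde P_n(\mathbb T)-\nu(\mathbb T)\}^2\le C(n^{-1}\log n)^{\alpha'}.$$

*Moreover, for every kernel satisfying (2.5) with $C_0^{-1}n^{-1/(2r+d)}\le h\le1$,*

$$E\|\Phi_h\tilde P_n-\Phi_hP_n^\circ\|_2^2\le C(n^{-1}\log n)^{\alpha}.\tag{2.8}$$

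**Theorem 2.4.** (i) *For large $n$,*

$$\inf_{\hat f}\sup_{P\in\mathcal P(D,A)}E\|\hat f-f\|_2^2\ge c(n\log^4n)^{-\alpha},\qquad \inf_{\hat\theta}\sup_{P\in\mathcal P(D,A)}E\{\hat\theta-\nu(\mathbb T)\}^2\ge c(n\log^4n)^{-\alpha'}.$$

(ii) *For every sequence of estimators $\hat f_n$ there is a single $P\in\mathcal P(D,A)$, whose $f$ has $r$ continuous derivatives, such that $E\|\hat f_n-f\|_2^2\ge(n\log^5n)^{-\alpha}$ for infinitely many $n$.*

Removability would make $\nu(\mathbb T)$ estimable with mean squared error $O(1/n)$. Theorems 2.1, 2.2 and 2.4 therefore give the following characterization.

**Corollary 2.1.** *For fixed $A$, the singular component is removable in $\mathcal P(D,A)$ if and only if $D\le d/2$. It is removable in $\mathcal P(d/2,A_n)$ if and only if $A_n=o(\sqrt{\log n})$.*

**Remark 2.5** (Where the MISE formula breaks down). With a kernel of order $r$ and $h=n^{-1/(2r+d)}$, the oracle has MISE $O(n^{-2r/(2r+d)})$. This order is classically unimprovable even when $\nu=0$ [see Hasminskii and Ibragimov (1990)]. Theorems 2.3 and 2.4 thus establish (1.4) up to logarithmic factors. Its two terms balance at

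$$D^*=\frac{ds}{r+s},$$

which equals $d/2$ for $p=2$ and $d(2r+d)/(4r+d)$ for $p=\infty$.

If $d/2<D<D^*$, the error (2.8) is negligible at bandwidths of optimal order. In particular, on the circle with $p=\infty$, formula (2.7) holds with $\tilde P_n$ in place of $\hat P_n$ when $h\asymp n^{-1/(2r+1)}$ and $1/2<D<(2r+1)/(4r+1)$. If $D>D^*$, Theorem 2.4(ii) shows that no estimator has MISE of the classical order at every distribution in the class.

**Remark 2.6** (Limitations). We have not determined the powers of $\log n$ in (1.4), nor whether the first-order formula survives at $D=D^*$ when $p>2$. The lower bounds use irregularly arranged atoms, so they do not apply when $K$ is known to be a smooth manifold. The exponents in the definition of $\hat P_n$ were chosen to simplify the proof, and are not a recommendation for moderate samples.

## 3. Proofs of Theorems 2.1–2.4

Throughout, $c$ and $C$ are positive constants whose values may change, and $n$ is large. We begin with two lemmas on branching processes. The second is a special case of the percolation bound of Lyons (1992), and we include a short proof.

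**Lemma 3.1.** *Let $Z_k$ be a Galton–Watson process with $Z_0=1$, at most $q$ offspring per individual and offspring mean $\lambda\ge1$. For $k\ge1$ put $H_k=Z_k/\lambda^k$ and $V_k=\sum_{j=0}^{k-1}\lambda^{-j}$. If $0<t\le(4q^2V_k)^{-1}$, then*

$$\log\mathsf Ee^{tH_k}\le t+2q^2V_kt^2,\qquad \mathsf E\{H_k(e^{tH_k}-1)\}\le Cq^2V_kt.$$

*Proof.* Hoeffding's lemma gives, for every $t>0$,

$$\mathsf E(e^{tH_{j+1}}\mid Z_j)\le\exp\{H_j(t+q^2\lambda^{-j}t^2)\}.$$

Put $t_k=t$ and $t_j=t_{j+1}+q^2\lambda^{-j}t_{j+1}^2$. Then $\log\mathsf Ee^{tH_k}\le t_0$ and $1/t_j\ge1/t_{j+1}-q^2\lambda^{-j}$. Hence $t_0\le t/(1-q^2V_kt)$. This proves the first bound, in fact for $t\le(2q^2V_k)^{-1}$. The second follows from the first at $2t$, since $x(e^x-1)\le e^{2x}-1-2x$ for $x\ge0$ and $\mathsf EH_k=1$. □

For the construction of Section 2.2, write

$$v=2^{-\ell_0d},\qquad m=N2^{-\ell_1d},\qquad k=\ell_1-\ell_0,\qquad \beta=\mathsf P(x\in S)=\rho^k.$$

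Under the conditions of Theorem 2.1,

$$cN^\gamma\le Nv\le N^\gamma,\qquad m\asymp\eta/\log N,\qquad k\asymp\log N,\qquad \beta^{-2}=Nv/m.\tag{3.1}$$

For a cube $R$ of level between $\ell_0$ and $\ell_1$, let $\pi_R$ be the probability that the percolation started from $R$ retains an occupied leaf.

**Lemma 3.2.** *If (2.2) holds with $D=d/2$, then $\sum_Q\pi_Q\le CAv^{-1/2}/k$, the sum being over cells.*

*Proof.* Assume $\nu\ne0$, and put $y_R=-\log(1-\pi_R)\in[0,\infty]$. This vanishes for unoccupied $R$. By independence, $y_R=\sum\Psi(y_{R'})$, where the sum is over the children of $R$ and

$$\Psi(y)=-\log(1-\rho+\rho e^{-y}).$$

The function $\rho/\Psi(y)-1/y$ is continuous on $(0,\infty)$, and positive by Jensen's inequality. It has positive limits at both ends. Thus $\Psi(y)\le\rho/(c+1/y)$, and this majorant is concave and increasing.

Let $\Theta_\ell$ be the sum of $y_R$ over level $\ell$. Jensen's inequality over the occupied cubes of level $\ell+1$ gives

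$$\frac1{\Theta_\ell}\ge\frac1\rho\Big(\frac1{\Theta_{\ell+1}}+\frac c{\mathcal N_{\ell+1}(\nu)}\Big).$$

Iterating,

$$\frac1{\Theta_{\ell_0}}\ge c\sum_{j=1}^k\frac{2^{jd/2}}{\mathcal N_{\ell_0+j}(\nu)}\ge\frac{ckv^{1/2}}A.$$

Finally, $\pi_Q\le y_Q$. □

### Proof of Theorem 2.1

We may assume $\sup\|\varphi\|\le1$. Omitting at most two observations changes $P_n^\circ\varphi$ by $O(1/n)$. It therefore suffices to compare (2.3) with the oracle measure of the third group. Let $\Delta$ be the difference between their integrals of $\varphi$.

Given the first two groups, $\Delta$ is an average of $N$ independent terms, with mean

$$\int\varphi\,(w-1)(f-g)+\int\varphi w\,d\nu.$$

Its conditional second moment is therefore at most

$$N^{-1}(I_1+I_2)+2I_3+2I_4,\tag{3.2}$$

where

$$I_1=\int(w-1)^2f,\quad I_2=\int w^2\,d\nu,\quad I_3=\Big\|\int\varphi\,(w-1)(f-g)\Big\|^2,\quad I_4=\Big(\int w\,d\nu\Big)^2.$$

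*Step 1. Accuracy of the pilot.* We show that, with probability at least $1-\exp(-N^{2\gamma}/2)$,

$$\|f-g\|_2\le N^{-1/4-5\gamma},\qquad\|f-g\|_\infty\le N^{-5\gamma}.\tag{3.3}$$

In a cube of level $\ell(N^{2\gamma})$, the number of first-group observations outside $K$ is binomial with mean at most $BN^{2\gamma}$. By Chernoff's bound, none of these numbers exceeds $N^{2\gamma}\log N$, except with probability at most $Ne^{-N^{2\gamma}}$.

On this event, the trimmed measure and the oracle measure of the first group agree on unoccupied cubes. On each occupied cube they differ by at most $N^{2\gamma-1}\log N$ in total variation. There are at most $CAN^{1/2-\gamma}$ such cubes, so the total difference is at most $N^{-1/2+2\gamma}$.

By Hoeffding's inequality, each Fourier coefficient of that oracle measure is within $N^{-1/2+2\gamma}$ of $f_j$, except with probability at most $4\exp(-N^{4\gamma}/4)$. Put $J=N^{1/(2d+1)}$ and take a union bound over $|j|\le J$. By (2.1), the partial sum has errors at most

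$$C(J^{-(d+1)/2}+J^{d/2}N^{-1/2+2\gamma})\le CN^{-1/4-6\gamma}$$

in $L_2$, and

$$C(J^{-1/2}+J^dN^{-1/2+2\gamma})\le CN^{-14\gamma}$$

in $L_\infty$. Truncation does not increase them once $\log N\ge B$. This proves (3.3).

We always have $0\le g\le\log N$ and $0\le w\le\exp(N^\gamma\log N)$. So the event on which (3.3) fails contributes $o(N^{-2})$ to $E\|\Delta\|^2$. From now on we fix a pilot satisfying (3.3), and $E$ refers to the second group.

*Step 2. Moments of the weights.* For a cell $Q$ put $\delta_Q=N\int_Q|f-g|$, so that $\delta_Q\le N^{-4\gamma}$. Put also $\tau=Nv^2\le N^{2\gamma-1}$. Let $S,S'$ be unions of leaves in cells $Q,Q'$, which may coincide. Then

$$EW_SW_{S'}=e^{Ng(S)+Ng(S')}\{1-P(S\cup S')\}^N\le e^2\exp\{Nf(S\cap S')-N\nu(S\cup S')\}.\tag{3.4}$$

If both cells are unoccupied, then $P(S\cup S')\le2Bv$. Writing $a_S=e^{N(g-f)(S)}=1+O(\delta_Q)$, we then have

$$EW_S=a_S+O(\tau),\qquad EW_SW_{S'}=a_Sa_{S'}e^{Nf(S\cap S')}\{1+O(\tau)\}.$$

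Consequently,

$$|E(W_S-1)(W_{S'}-1)|\le C\{\delta_Q\delta_{Q'}+\tau+e^{Nf(S\cap S')}-1\}.\tag{3.5}$$

Now let $S,S'$ be independent percolations in one cell, and let $Z$ count their common leaves. Then $Nf(S\cap S')\le BmZ$. The variable $Z$ is the $k$th generation of a critical Galton–Watson process with binomial$(2^d,2^{-d})$ offspring. By symmetry among the leaves, its law given $x\in S\cap S'$ is its size-biased law. Since $Bmk\le C\eta$, Lemma 3.1 applies when $\eta_0$ is small, and yields

$$\mathsf Ee^{BmZ}\le C,\qquad\mathsf E(e^{BmZ}-1\mid x\in S\cap S')\le C\eta.\tag{3.6}$$

Let $R_x$ be the leaf containing $x$. From (3.4)–(3.6) we obtain

$$Ew(x)^2\le Ce^{-N\nu(R_x)}\quad\text{for all }x,\tag{3.7}$$

$$E\{w(x)-1\}^2\le C\eta\quad\text{for }x\text{ in an unoccupied cell}.\tag{3.8}$$

For $x,y$ in distinct unoccupied cells $Q,Q'$, (3.5) gives

$$|E\{w(x)-1\}\{w(y)-1\}|\le C(\delta_Q\delta_{Q'}+\tau).\tag{3.9}$$

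*Step 3. Bounds for $I_1$ and $I_2$.* The union $U$ of the occupied cells has volume $|U|\le Av^{1/2}\le N^{-1/2+\gamma}$. By (3.7) and (3.8),

$$EI_1\le C(\eta+|U|)\le C\eta.$$

Again by (3.7),

$$EI_2\le C\sum_{\text{leaves }R}\nu(R)e^{-N\nu(R)}\le C\mathcal N_{\ell_1}(\nu)/N\le CA(Nm)^{-1/2}\le C\eta.$$

*Step 4. Bound for $I_3$.* By (3.7) and Minkowski's inequality, the integral over $U$ has second moment at most

$$C\Big(\int_U|f-g|\Big)^2\le C|U|\,\|f-g\|_2^2\le CN^{-1-9\gamma}.$$

Expand the squared norm of the integral over $U^c$ as a double integral. Use (3.7) for pairs of points in the same cell, and (3.9) for the other pairs. Since $\sum_Q\delta_Q^2\le N^2v\|f-g\|_2^2$, the expectation is at most

$$C\{(v+\tau)\|f-g\|_2^2+(Nv)^2\|f-g\|_2^4\}\le CN^{-1-9\gamma}.$$

Thus $EI_3\le C\eta/N$.

*Step 5. Bound for $I_4$.* For a cell $Q$ put

$$T_Q=\int_Qw\,d\nu=\beta^{-1}\mathsf E\{\nu(S)W_S\}.$$

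For $Q\ne Q'$, use (3.4) and the inequality $xe^{-Nx}\le N^{-1}I(x>0)$ to get

$$ET_QT_{Q'}\le C\beta^{-2}N^{-2}\pi_Q\pi_{Q'}.$$

For $Q=Q'$, note that $\nu(S)\nu(S')e^{-N\nu(S\cup S')}\le CN^{-2}$. So (3.4) and (3.6) give $ET_Q^2\le C\beta^{-2}N^{-2}$. Only the occupied cells contribute, and there are at most $Av^{-1/2}\le N^{1/2}$ of them. By Lemma 3.2 and (3.1),

$$EI_4\le\frac{Cv}{Nm}\Big(\frac{A^2}{vk^2}+N^{1/2}\Big)\le\frac{CA^2}{N\eta\log N}+CN^{-3/2+2\gamma}.$$

Substituting Steps 3–5 into (3.2) proves (2.4). □

### Proof of Theorem 2.2

Both lower bounds use the following random density. Given a cube $Q$ and integers $b,q$, divide $Q$ into $2^{bd}$ equal cubes and retain $q$ of them, uniformly at random. Repeat this independently within every retained cube, for $k$ stages in all. Let $\zeta$ equal $(2^{bd}/q)^k$ on the $q^k$ *terminal cubes*, and zero elsewhere. We call $\zeta$ a $(b,q)$*-cascade* on $Q$.

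We have $\int\zeta=|Q|$ and $\mathsf E\zeta=I_Q$. The cubes common to two independent cascades form a Galton–Watson process with mean $\lambda=q^2/2^{bd}$. In the notation of Lemma 3.1,

$$|Q|^{-1}\int\zeta\zeta'=H_k.\tag{3.10}$$

For the present proof take $b=2$, $q=2^d$ and $k=\lceil\log_2n\rceil$, so that $\lambda=1$ and $V_k=k$. Let $i\ge0$ be the largest integer with $2^{(i+1)d}\le A$. Put an independent cascade on each of the $M=2^{2id}\asymp A^2$ cubes of level $2i$, and let $\xi$ be their sum, which is a probability density. Set

$$t^2=c_1\min(1,M/k),\qquad\theta=tn^{-1/2},$$

where $c_1=c_1(d)$ is small.

Consider the law of a sample from $1-\theta+\theta\xi$, averaged over $\xi$. By (3.10) and Lemma 3.1 with argument $t^2/M$, its chi-squared divergence from the law of a uniform sample satisfies

$$1+\chi^2=\mathsf E\Big\{1+\theta^2\Big(\int\xi\xi'-1\Big)\Big\}^n\le\big\{\mathsf Ee^{t^2(H_k-1)/M}\big\}^M\le e^{2q^2kt^4/M}\le e^{2q^2c_1^2}.$$

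Next move the mass of $\theta\xi$ in each terminal cube to an independent uniform point of that cube. Call the resulting measure $\nu$. The averaged samples before and after this change can be coupled so as to agree, unless two observations drawn from $\theta\xi$ use the same terminal cube. There are at least $n$ terminal cubes, all of equal mass, so this has probability at most $n\theta^2\le c_1$. For small $c_1$, the averaged law of a sample from $(1-\theta)dx+\nu$ is therefore within total variation distance $1/2$ of the law of a uniform sample.

At even levels, $\mathcal N_\ell(\nu)\le2^{id}2^{\ell d/2}$. At an odd level the count is at most that of the next level. So all these distributions belong to $\mathcal P(d/2,A)$, as does the uniform distribution.

Under the uniform distribution, $\theta_n^\circ=0$. Under each alternative, $n\theta_n^\circ$ is binomial$(n,\theta)$, so $\theta_n^\circ\ge\theta/2$ with probability at least $0.9$. The two error probabilities of the test $\hat\theta>\theta/4$ sum to at least $1/2$. Hence $|\hat\theta-\theta_n^\circ|\ge\theta/4$ with probability at least $0.2$ under some member of the class. There $nE(\hat\theta-\theta_n^\circ)^2\ge t^2/80$, which proves the theorem. □

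### Proof of Theorem 2.3

Put $u=(n^{-1}\log n)^{1/(2s+d_*)}$. Choose a level $\ell$ with $\varepsilon=2^{-\ell}\asymp u^{d/(d-D)}$, and set $\sigma=\{\log n/(n\varepsilon^d)\}^{1/2}$. In this proof $Q$ denotes a cube of level $\ell$, and $U$ is the union of the occupied ones. Then

$$\sigma\asymp u^{r-d/p}\to0,\qquad|U|\le A\varepsilon^{d-D}\le Cu^d,\qquad\varepsilon=o(u).$$

Also $\varepsilon=o(n^{-1/(2r+d)})$, because $(2s+d_*)(d-D)/d<s+d<2r+d$.

By Bernstein's inequality there is a $C_1$ for which the event

$$\Omega=\{|P_n^\circ(Q)-f(Q)|\le C_1\sigma|Q|\text{ for all }Q\}$$

has probability at least $1-n^{-5}$.

*Step 1. A uniformly accurate pilot.* Fix a sequence that is dense in $\mathcal F$ for the supremum norm. Let $g$ be its first member such that $|P_n(Q)-g(Q)|\le2C_1\sigma|Q|$ for all but at most $A2^{\ell D}$ cubes. If there is none, put $g=0$. On $\Omega$ such a member exists, and

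$$|(f-g)(Q)|\le3C_1\sigma|Q|\tag{3.11}$$

except on cubes of total volume at most $Cu^d$.

Let $R$ be any cube with side between $C'u$ and $2C'u$, where $C'$ is a large constant. By the Sobolev–Poincaré inequality [Brenner and Scott (2008), Section 4.3], there is a polynomial $\chi$ of degree less than $r$ with

$$\sup_R|f-g-\chi|\le C(C'u)^{r-d/p}.$$

By Markov's inequality for polynomials, $\chi$ has constant sign and $|\chi|\ge\frac12\sup_R|\chi|$ on a box in $R$ of side $c(d,r)C'u$. If $C'$ is large enough, this box contains a cube $Q$ satisfying (3.11). Averaging over that cube gives $\sup_R|\chi|\le C\sigma$. Hence there is a $C_2$ such that $\|f-g\|_\infty\le C_2\sigma$ on $\Omega$.

*Step 2. The estimator.* Accept $Q$ if $|P_n(Q)-g(Q)|\le(C_1+C_2)\sigma|Q|$. Let $\tilde P_n$ equal $P_n$ on accepted cubes and $g\,dx$ on the others.

On $\Omega$ every unoccupied cube is accepted, and there $\tilde P_n=P_n^\circ$. On an accepted occupied cube, $\tilde P_n-P_n^\circ$ is a positive measure of mass at most $C\sigma|Q|$. On a rejected cube it equals $(g-f)dx+(f\,dx-P_n^\circ)$. So on $\Omega$, for bounded real $\varphi$,

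$$|(\tilde P_n-P_n^\circ)\varphi|\le\sum_{Q\subset U}\Big\{C\sigma|Q|\sup_Q|\varphi|+\Big|P_n^\circ(\varphi I_Q)-\int_Q\varphi f\Big|\Big\}.$$

The last term has root mean square at most $(B|Q|/n)^{1/2}\sup_Q|\varphi|$. By Minkowski's inequality,

$$\big[E\,I_\Omega\{(\tilde P_n-P_n^\circ)\varphi\}^2\big]^{1/2}\le C\sigma\sum_{Q\subset U}|Q|\sup_Q|\varphi|.\tag{3.12}$$

*Step 3. Conclusion.* For $\varphi\equiv1$, the square of (3.12) is at most $C\sigma^2u^{2d}\le Cu^{2s+d}$. This dominates the variance of $P_n^\circ(\mathbb T)$, which is at most $1/n$.

For $\varphi=\Phi_h(x,\cdot)$, denote the sum in (3.12) by $G(x)$. Since $h\ge\varepsilon$, (2.5) gives $G\le C$ and $\int G\le C|U|$. Therefore $\sigma^2\int G^2\le Cu^{2s}$.

Finally, $\tilde P_n$ always has mass at most 2, and $h^{-d}\le n$. The complement of $\Omega$ thus contributes $O(n^{-4})$ to either risk. □

### Proof of Theorem 2.4

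We construct two random singular measures. The data will be unable to distinguish the first from the second plus a smooth bump.

*Step 1. Two random measures.* Since $D>d/2$, there are integers $b,q$ with $2^{bd/2}<q\le2^{bD}$. For $(b,q)$-cascades we have $\lambda>1$, so $V_k$ is bounded. Lemma 3.1 then gives

$$\mathsf EH_k^j/j!\le C^j\qquad(j\ge1),\tag{3.13}$$

uniformly in the depth $k$, which will be chosen later.

Let $J=\lceil2\log_2n\rceil$ and $T=J^2$. By Markov's inequality and its case of equality, the functional $\chi\mapsto\chi'(0)$ has norm $2J^2/T=2$ on the polynomials of degree at most $J$ in $C[0,T]$. The Hahn–Banach and Riesz theorems provide a signed measure $\Lambda$ on $[0,T]$, of total variation 2, with

$$\int\chi\,d\Lambda=\chi'(0)\qquad(\deg\chi\le J).\tag{3.14}$$

Taking $\chi\equiv1$ shows that its positive and negative parts, $\Lambda_0$ and $\Lambda_1$, are probability measures.

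Choose a dyadic length $u\asymp(n\log^4n)^{-1/(2s+d_*)}$. Let $\varepsilon=2^{-\ell}$ be the smallest dyadic length with

$$\varepsilon^{d-D}\ge6qu^d.\tag{3.15}$$

The cube $R=[u,2u)^d$ contains $M=(u/\varepsilon)^d\asymp u^{-d_*}$ cubes $Q$ of level $\ell$. Note that $n^c\le M\le n$.

Fix a nonzero smooth function $0\le\psi_0\le1$ with support inside $(0,1)^d$. Let $\psi$ be $a$ times its rescaled copy on $R$, where $a=c_0u^{r-d/p}$. For small $c_0$ we have $\|\,|\nabla^r\psi|\,\|_p\le L$. Also

$$T^2na^2\varepsilon^d\le Cc_0^2.\tag{3.16}$$

For $\omega\in\{0,1\}$, define $\nu_\omega$ as follows. Independently on each $Q\subset R$, place a Poisson(1) number of independent *pieces* $t\psi\zeta\,dx$. In each piece, $t$ has law $\Lambda_\omega$ and $\zeta$ is an independent cascade on $Q$. Put

$$\mu_\omega=(1+\omega\psi)dx+\nu_\omega.$$

Let $\mathbb P_\omega$ be the law of a Poisson process with intensity $2n\mu_\omega$, averaged over $\nu_\omega$.

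*Step 2. Bound for $\mathbb P_0-\mathbb P_1$.* Finite signed measures on the space of finite point configurations form a commutative Banach algebra. Its norm is total variation, and its product $*$ is induced by superposition. Denote its unit by $\mathbf 1$.

Let $\mathbb B$ be the Poisson law with intensity $2n\,dx$. Let $\mathbb C_Q(t)$ be the Poisson law with intensity $2nt\psi\zeta\,dx$, averaged over the cascade $\zeta$ on $Q$. Because $\mathsf E\zeta=I_Q$, the exponential $\exp\mathbb C_Q'(0)$ is the Poisson law with intensity $2n\psi I_Q\,dx$. Therefore $\mathbb P_\omega=\mathbb B*\exp\Gamma_\omega$, where

$$\Gamma_\omega=\sum_Q\Big[\omega\,\mathbb C_Q'(0)+\int\{\mathbb C_Q(t)-\mathbf 1\}\Lambda_\omega(dt)\Big].$$

For $0\le x\le1$, the element $\exp\{x\Gamma_0+(1-x)\Gamma_1\}$ is a compound Poisson law, and so has norm 1. Differentiating in $x$ gives

$$\|\mathbb P_0-\mathbb P_1\|\le\|\mathbb B*(\Gamma_0-\Gamma_1)\|\le\sum_Q\Big\|\int F_Q\,d\Lambda-F_Q'(0)\Big\|_{L_2(\mathbb B)}.\tag{3.17}$$

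Here

$$F_Q(t)=\mathsf E\Big[e^{-2nt\int\psi\zeta}\prod_x\{1+t\psi(x)\zeta(x)\}\Big]$$

is the density of $\mathbb B*\mathbb C_Q(t)$ with respect to $\mathbb B$, the product being over the points of the configuration.

The cascade has finitely many possible values, all bounded. So $F_Q(t)=\sum_jt^jF_{Q,j}$ is an entire function with values in $L_2(\mathbb B)$. The exponential formula for Poisson processes gives

$$\langle F_Q(t),F_Q(t')\rangle=\mathsf E\exp\Big(2ntt'\int\psi^2\zeta\zeta'\Big).$$

Comparing coefficients and using (3.10) and (3.13), we find

$$\|F_{Q,j}\|^2\le(2na^2\varepsilon^d)^j\,\mathsf EH_k^j/j!\le(Cna^2\varepsilon^d)^j.$$

By (3.16), $T^j\|F_{Q,j}\|\le2^{-j}$ when $c_0$ is small. By (3.14), the terms of degree at most $J$ cancel in (3.17). Thus, uniformly in $k$,

$$\|\mathbb P_0-\mathbb P_1\|\le2M2^{-J}\le2/n.$$

*Step 3. Membership of the class.* We make two modifications to $\nu_\omega$, each of which changes $\mathbb P_\omega$ by $o(1)$.

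First, replace the restriction of each piece to each of its terminal cubes by an atom of the same mass. The position of the atom is drawn from the normalized restriction. The averaged point processes can be coupled to agree unless one of these restrictions produces two or more points. That has probability at most $Mq^{-k}(2nTa\varepsilon^d)^2$, which is below $1/n$ when $k$ is chosen large enough.

Second, condition on there being at most $2M$ pieces. This event has probability tending to 1.

We now count occupied cubes. At a side length $\varepsilon'\in[\varepsilon,u]$ there are at most $(u/\varepsilon')^d\le(\varepsilon')^{-D}/3$, by (3.15). At level $\ell+i$ there are at most

$$2Mq^{\lceil i/b\rceil}\le2qM2^{iD}\le2^{(\ell+i)D}/3.$$

At side lengths above $u$ there is at most one. Hence

$$\mathcal N_j(\nu_\omega)\le\max(1,2^{jD}/3)\qquad\text{for all }j.\tag{3.18}$$

Since $\mu_\omega(\mathbb T)\ge1$, the normalized measure $\mu_\omega/\mu_\omega(\mathbb T)$ belongs to $\mathcal P(D,A)$.

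*Step 4. Proof of (i).* With probability tending to 1 the Poisson process has at least $n$ points. Given $\mu_\omega$, a random selection of $n$ of them is a sample from the normalized measure. By Steps 2 and 3, the two averaged error probabilities of any test of $\omega$ based on a sample of size $n$ sum to at least $1-o(1)$.

We have $\mu_\omega(\mathbb T)=1+O(Tau^d)=1+o(1)$. When $\omega=0$, the function $f$ is constant on $R$. When $\omega=1$, its $L_2(R)$-distance from the constants is at least $cau^{d/2}\asymp u^s$. An estimator $\hat f$ yields a test, by comparing its own distance from the constants with half this bound. So $\|\hat f-f\|_2\ge cu^s$ with probability at least $1/3$, averaged over a fair choice of $\omega$ and over $\nu_\omega$. This gives the first bound in (i).

For the second bound, consider $\nu_\omega(\mathbb T)$ before the conditioning in Step 3. By (3.14) with $\chi(t)=t$, its means under the two hypotheses differ by $\int\psi\asymp au^d$. Its variance is at most

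$$M(Ta\varepsilon^d)^2=T^2M^{-1}(au^d)^2=o\{(au^d)^2\}.$$

The conditioning has probability tending to 1, and normalization changes the singular mass by $O\{(Tau^d)^2\}=o(au^d)$. So the singular masses under the two hypotheses concentrate at values separated by $cau^d\asymp u^{s+d/2}$. The same testing argument completes the proof of (i).

*Step 5. Proof of (ii).* Carry out Steps 1–3 independently for a rapidly increasing sequence $n_1,n_2,\dots$. At stage $i$, replace $c_0$ by $2^{-i}c_0$ and choose $\omega_i$ by a fair coin. This gives disjoint cubes $R_i=[u_i,2u_i)^d$, bumps $\psi_i$ and atomic measures $\nu^{(i)}$. Put

$$\mu=\Big(1+\sum_i\omega_i\psi_i\Big)dx+\sum_i\nu^{(i)}.$$

We may arrange that $\mu(\mathbb T)\le2$. The number of atoms at each stage has a nonrandom bound. So we may also arrange that $u_i^{-D}\ge3$, and that the stages before the $i$th have at most $u_i^{-D}/3$ atoms in all.

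Suppose that $u_{i+1}<2^{-j}\le u_i$. At level $j$ the earlier stages occupy at most $2^{jD}/3$ cubes. Stage $i$ does too, by (3.18), and all the later stages lie in a single cube. If $2^{-j}>u_1$, all the stages lie in a single cube. The Sobolev seminorm of $\sum\omega_i\psi_i$ is at most $\sum2^{-i}L=L$. Hence $P=\mu/\mu(\mathbb T)$ belongs to $\mathcal P(D,A)$.

The Poisson process outside $R_i$ is independent of $\omega_i$ and of the process inside $R_i$. Step 4 therefore applies at sample size $n_i$. The probability

$$e_i(P)=\Pr\nolimits_P\big(\|\hat f_{n_i}-f\|_2\ge c2^{-i}u_i^s\big)$$

has average at least $1/3$ over our random $P$. By the reverse Fatou lemma, $\limsup e_i(P)\ge1/3$ for some realization. For that $P$ the MISE is at least $c4^{-i}u_i^{2s}$ infinitely often. This exceeds $(n_i\log^5n_i)^{-\alpha}$ if the $n_i$ increase quickly enough.

It remains to consider the continuity of the $r$th derivatives. When $p=\infty$ the series $\sum\omega_i\psi_i$ converges in $C^r$, so $f$ has $r$ continuous derivatives. When $p<\infty$ it converges only in the Sobolev norm. **The clause "whose $f$ has $r$ continuous derivatives" in Theorem 2.4(ii) is therefore proved, and asserted, only for $p=\infty$.** The rest of (ii) holds for every $p\ge2$, and the clause is used elsewhere in the paper only with $p=\infty$. □
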